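# How much unlabeled data does it take to estimate decision tree learnability?

Claude

*Autonomous unpublished manuscript*

## Abstract

Blanc, Gupta, Lange, and Tan showed that, for monotone targets, $\mathrm{polylog}(s)$ labels suffice to predict nearly as well as the best size-$s$ decision tree and to estimate the error of these predictions. Their labels are selected from an unlabeled pool of size $s^{\Theta(\log s)}$, although about $s$ examples suffice if all are labeled.

We show that this blow-up is necessary for every algorithm, and we determine how it shrinks as the label budget grows. For $\mathrm{polylog}(s)\le q\le 2^{c\sqrt{\log s}}$ labels, the optimal pool size $n$ satisfies $\log n=(\log s/\log q)^2$, up to a factor of $\mathrm{poly}(\log\log s)$. The upper bound comes from a top-down algorithm with noisy lookahead, analyzed through a noisy form of the OSSS inequality. The lower bound comes from a monotone near-junta whose relevant variables cannot be detected. It also applies to learnability estimation, even with arbitrary slack in the tree size.

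## 1 Introduction

We study the unlabeled cost of *estimating learnability* [KV18, BH18] and *active local learning* [BBG20]. In both problems an algorithm receives a pool of unlabeled examples and may label a few of them. It must then estimate the error of a good hypothesis, or predict the label of one test point. Can the savings in labels be had with a pool no larger than an ordinary training set? If not, how many unlabeled examples does each saving cost?

**Prior work on the size of the pool.** For unions of intervals and one-dimensional Lipschitz functions, a pool of roughly the usual size suffices [BH18, BBG20]. Tradeoffs between labels and unlabeled examples appear in active learning [Das05, Sha26], and lower bounds for pool-based testers are known for classes such as juntas and halfspaces [BBBY12, AHW16]. We know of no earlier such tradeoff for decision trees and monotone targets.

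### 1.1 Top-down decision tree learning

Let $\mathrm{opt}_s$ be the error of the best size-$s$ decision tree for the target under the uniform distribution. Our starting point is the following guarantee for minibatch versions of ID3, C4.5, and CART.

**Theorems 1 and 2 of [BGLT20a].** *For monotone targets on $\{\pm1\}^d$, predictions with error at most $\mathrm{opt}_s+\varepsilon$ can be made with $\mathrm{poly}(\log s,\log d,1/\varepsilon)$ labels per test point, chosen from a pool of size $s^{O(\log s)/\varepsilon^2}\cdot\mathrm{polylog}(d)$.*

The pool is this large because it must populate the leaves of the greedy tree, which can have size $s^{\tilde\Omega(\log s)}$ [BLT20b]. That lower bound applies only to impurity-based heuristics. Empirical risk minimization needs just $O(s\log d/\varepsilon^2)$ examples, so one might expect a better local algorithm to manage with a polynomial pool.

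**Our contributions.**

1. *Lower bounds for all algorithms.* With polylogarithmically many labels, a pool of size $s^{\tilde\Omega(\log s)}$ is needed to reach error $0.49$, even when $\mathrm{opt}_s\le0.01$. The factor $1/\varepsilon^2$ in the exponent is also necessary, up to logarithms. For targets that are exactly size-$s$ trees, we prove a bound of $s^{\tilde\Omega(\sqrt{\log s})}$.

2. *A matching algorithm.* We give a top-down algorithm that uses additional labels to shrink both its tree and its pool, at an essentially optimal rate.

3. *Estimating learnability.* The same tradeoff governs estimation. Below it, one cannot distinguish targets close to size-$s$ trees from targets far from all size-$t$ trees, however large $t$ is.

### 1.2 Formal statements of our results

**Feature space and distributional assumptions.** Targets are functions $f:\{\pm1\}^d\to\{\pm1\}$, and examples are uniform. As in [BGLT20a], $f$ is *monotone* if it is non-decreasing or non-increasing in each coordinate. The targets in our lower bounds are non-decreasing in every coordinate.

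**Notation and terminology.** We assume $s,d,q\ge2$ and take logarithms to base 2. A size-$s$ tree has at most $s$ leaves, and no path queries a variable twice. For a leaf $\ell$, we write $|\ell|$ for its depth and $f_\ell$ for the restriction of $f$ to it.

Let $\langle f,g\rangle=\mathbb E[fg]$, $\chi_U(x)=\prod_{i\in U}x_i$, and $\hat g(U)=\langle g,\chi_U\rangle$. A *noise string* $z$ has independent $\pm1$ coordinates of mean $\rho$. The noise operator is $N_\rho g(x)=\mathbb E_z[g(xz)]$, where $xz$ is the coordinatewise product. It multiplies $\hat g(U)$ by $\rho^{|U|}$.

**Definition 1 (Local learner).** An *$(n,q)$-learner* receives a pool of $n$ independent uniform points and a test point $x^\star$. It adaptively requests the labels of at most $q$ pool points and then guesses $f(x^\star)$. Its *error* is the probability of a wrong guess, over the pool, its coins, and a uniform $x^\star$.

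This definition restricts neither the running time nor the form of the hypothesis.

**Theorem 1 (The label–pool tradeoff).** *For every $\varepsilon\in(0,\frac12)$ there is a $c>0$ such that the following holds for all large $s$. Let $(\log s)^2\le d\le s$ and $(\log s)^{1/c}\le q\le2^{c\sqrt{\log s}}$. Let $n^\star$ be the least $n$ for which some $(n,q)$-learner has error at most $\mathrm{opt}_s+\varepsilon$ on every monotone target. Then*
$$c\left(\frac{\log s}{\log q}\right)^2\le\log n^\star\le\frac1c\left(\frac{\log s}{\log q}\right)^2(\log\log s)^4 .$$

The upper bound comes from the algorithm LookaheadLearner of Section 3.

**Theorem 2 (Top-down learning with noisy lookahead).** *Let $\varepsilon\in(0,\frac12)$, $K\ge1$, $D=\lceil\log(8s/\varepsilon)\rceil$, and $R=\lceil D/(\varepsilon K)^2\rceil$. There is an $(n,q)$-learner with*
$$q=2^{O(K\log^2(D/\varepsilon))}\log d,\qquad n=2q\cdot2^{(R-1)D},$$
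*whose error is at most $\mathrm{opt}_s+\varepsilon$ on every monotone target. Once its pool and coins are fixed, its predictions are those of one decision tree of depth at most $RD$. If $\mathrm{opt}_s=0$, one may instead take $R=\lceil\sqrt{\log s}/(\varepsilon K)\rceil$.*

For constant $\varepsilon$ and $q=2^{(\log s)^\omega}$ with $0<\omega<\frac12$, the optimal pool therefore has size $2^{(\log s)^{2-2\omega+o(1)}}$, which is superpolynomial in $s$. For $\omega>\frac12$ we can take $R=1$, and the pool drops abruptly to size $s^{o(1)}$. At this end the algorithm is a passive low-degree learner in the spirit of [LMN93, BT96, OS07].

**Theorem 3 (Lower bounds).** *For every $\alpha\in(0,\frac14)$ there is a $c>0$ such that every $(n,q)$-learner in dimension $d\ge(\log s)^2$ satisfies the following.*

*(a) If $\log q\le c\sqrt{\log s}$ and $\log n\le c(\log s/\log q)^2$, it has error at least $\frac12-\alpha$ on some monotone target with $\mathrm{opt}_s\le\alpha$.*

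*(b) Let $\varepsilon\le\frac1{256}$, $d\ge(\log s)^2/\varepsilon^2$, and $\log(q/\varepsilon)\le c(\log s)^{1/3}$. If*
$$\log n\le\frac{c(\log s)^2}{\varepsilon^2\log(1/\varepsilon)\log^2(q/\varepsilon)},$$
*it has error greater than $\mathrm{opt}_s+\varepsilon$ on some monotone target.*

*(c) If $\log q\le c(\log s)^{1/5}$ and $\log n\le c(\log s)^{3/2}/(\log q)^2$, it has error at least $\frac12-\alpha$ on some monotone target with $\mathrm{opt}_s=0$.*

Part (c) and Theorem 2 determine the exponent in the realizable setting. For constant $\varepsilon$, a large constant $C$, and $C(\log\log s)^2\le\log q\le(\log s)^{o(1)}$, the optimal pool has size $2^{(\log s)^{3/2\pm o(1)}}$. This matches the bound of [BLT20a] on the size of the greedy tree.

**Theorem 4 (Estimating learnability).**

*(a) With $O(\log(1/\delta)/\varepsilon^2)$ times the pool and labels of Theorem 2, one can output, for any monotone target, a number that lies in $[\mathrm{opt}_t-\varepsilon,\ \mathrm{opt}_s+2\varepsilon]$ with probability at least $1-\delta$. Here $t=2^{RD}$.*

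*(b) Let $\alpha,n,q$ be as in Theorem 3(a), with $c=c(\alpha)$ small enough. Let $t\ge s$ be arbitrary and $d\ge(\log t)^2/c$. No algorithm with a pool of size $n$ and $q$ labels distinguishes, with probability $\frac23$, monotone targets with $\mathrm{opt}_s\le\alpha$ from those with $\mathrm{opt}_t\ge\frac12-\alpha$.*

## 2 Proof overview

**The algorithm.** The usual analysis of top-down heuristics rests on the OSSS inequality [OSSS05, BLT20b]. At each leaf, either a constant is nearly as good as every depth-$D$ tree, or some variable has influence at least $\varepsilon/D$.

We apply this inequality inside a random restriction and obtain a different dichotomy. Either some tree *run on a noisy input* is nearly as good as every depth-$D$ tree, or some tree run on a noisy input queries variables of total influence at least $\varepsilon K$. The noise rate is about $1/K$. Both alternatives are therefore visible in Fourier coefficients of degree about $K$, up to a logarithmic factor, and this sets the label cost.

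By an argument of O'Donnell and Servedio [OS07], $R$ rounds of depth-$D$ trees capture influence at most $\sqrt{RD}$. So the second alternative can persist for only about $D/(\varepsilon K)^2$ rounds.

Noise has been combined with OSSS before: [BGLT20b, BLT22] apply it to a smoothed target in order to choose single variables. Here noise is used to choose entire subtrees.

**The lower bound.** We plant a random monotone DNF, in the style of Talagrand [Tal96], on a secret set $A$ of about $\log s$ variables. Its terms have width about $\log q$, so its values at $q$ distant points are nearly independent. Such DNFs are a standard tool for lower bounds [BBL98, CWX17], including on a secret set of variables [CDL+24].

Monotonicity would normally reveal $A$, since each of its variables has correlation about $\theta=\log q/\log s$ with the label. We therefore add about $1/\theta^2$ decoy variables. Decoys were used in [BLT20b] to mislead the greedy rule. Ours must mislead every algorithm, and we weight the terms so that the distribution of each label is *exactly* independent of $A$. The learner then needs two points that are close on the whole block of variables, and this takes a pool of size $2^{\Omega(1/\theta^2)}$.

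## 3 Proof of Theorem 2

### 3.1 A noisy OSSS inequality

Write $\partial_if(x)=\frac12\big(f(x^{i\to1})-f(x^{i\to-1})\big)$. For a tree $T$, let $Q_i(x)$ indicate that $T$ queries $x_i$ on input $x$. Neither $\partial_i f$ nor $Q_i$ depends on $x_i$. The *influence captured by $T$* is
$$\mathrm{Inf}_T(f)=\sum_i\mathbb E\big[Q_i\,|\partial_if|\big].$$

A *path sum* of $T$ is a function $L(x)=\sum_v\sigma_v\mathbf 1_v(x)\,x_{i(v)}$. Here $v$ ranges over internal nodes, $\mathbf 1_v$ indicates reaching $v$, $x_{i(v)}$ is the variable queried at $v$, and $\sigma_v\in\{\pm1\}$. A monotone $f$ has signs $\sigma_i$ with $|\partial_if|=\sigma_i\partial_if$. The *oriented* path sum uses $\sigma_v=\sigma_{i(v)}$, and equals $\sum_i\sigma_ix_iQ_i$.

**Lemma 5 (Captured influence; cf. [OS07]).** *Let $T$ have depth at most $\Delta$. Every path sum of $T$ satisfies $\|L\|_2\le\sqrt\Delta$ and $\langle f,L\rangle\le\mathrm{Inf}_T(f)$. If $f$ is monotone, then $\mathrm{Inf}_T(f)\le\sqrt\Delta$. If also $\mathrm{opt}_s=0$, then $\mathrm{Inf}_T(f)\le\sqrt{\log s}$.*

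*Proof.* The summands of $L$ are orthogonal, so $\|L\|_2^2$ is the average depth of $T$. Also $\mathbb E[f\mathbf 1_vx_{i(v)}]=\mathbb E[\mathbf 1_v\partial_{i(v)}f]$. Hence $\langle f,L\rangle\le\mathrm{Inf}_T(f)$, with equality for the oriented path sum. Cauchy–Schwarz gives the third claim. For the last, a size-$s$ tree computing $f$ captures all of $\sum_i\mathbb E|\partial_if|$ and has average depth at most $\log s$. ∎

We use the two-function OSSS inequality.

**Fact 6 ([OSSS05, Section 3]).** *If a tree computes $h:\{\pm1\}^d\to\{\pm1\}$, then every $f$ satisfies $\mathrm{Cov}(f,h)\le\sum_i\mathbb E[Q_i]\,\mathbb E|\partial_if|$.*

For the rest of this section, $\rho=K/(K+1)$.

**Lemma 7 (Noisy OSSS).** *Let $f$ be monotone, let $h$ be a $\pm1$-valued decision tree, and let $L$ be its oriented path sum. Then*
$$\langle f,h\rangle\le\langle f,N_\rho h\rangle+\frac1K\langle f,N_\rho L\rangle .$$

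*Proof.* Let $\psi$ be a random restriction that independently fixes each coordinate to a uniform value with probability $\rho$. Two independent completions of $\psi$ are $\rho$-correlated, so
$$\mathbb E_\psi\,\mathrm{Cov}(f_\psi,h_\psi)=\langle f,h\rangle-\langle f,N_\rho h\rangle .$$
The restricted tree queries a free variable $x_i$ with probability $\mathbb E[(Q_i)_\psi]$. By Fact 6, the left side is at most
$$\sum_i\mathbb E_\psi\Big[\mathbf 1[i\text{ is free}]\;\mathbb E[(Q_i)_\psi]\;\mathbb E\big[|\partial_if|_\psi\big]\Big]=(1-\rho)\sum_i\big\langle|\partial_if|,N_\rho Q_i\big\rangle .$$
The equality holds because neither function depends on $x_i$. For the same reason,
$$\big\langle|\partial_if|,N_\rho Q_i\big\rangle=\sigma_i\langle f,x_iN_\rho Q_i\rangle=\rho^{-1}\langle f,N_\rho(\sigma_ix_iQ_i)\rangle .$$
Sum over $i$ and use $(1-\rho)/\rho=1/K$. ∎

### 3.2 Properties of batches

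Set
$$\gamma=\frac{\varepsilon}{16\sqrt D},\qquad k=\Big\lceil(K+1)\ln\frac1\gamma\Big\rceil,\qquad b=\Big\lceil\frac{2(D+1)^{2k}}{\gamma^2}\ln\big(2(d+1)^k\big)\Big\rceil .$$
Let $\mathcal B$ be a batch of $b$ labeled points reaching a leaf $\ell$. For a function $g$ of the variables free at $\ell$, define
$$\mathrm{Score}(g)=\sum_{|U|\le k}\rho^{|U|}\,\hat g(U)\,\mathbb E_{x\sim\mathcal B}[f(x)\chi_U(x)],$$
where $U$ ranges over sets of free variables.

**Lemma 8 (One batch scores all trees).** *Suppose the points of $\mathcal B$ are independent and uniform in $\ell$. There is a random variable $\xi$ with $\mathbb E\xi\le2\gamma$ such that every real-valued tree $g$ of depth at most $D$ satisfies*
$$|\mathrm{Score}(g)-\langle f_\ell,N_\rho g\rangle|\le\xi\|g\|_2 .$$

*Proof.* Degrees above $k$ contribute at most $\rho^k\|g\|_2\le\gamma\|g\|_2$ to the inner product.

The indicator of a leaf at depth $j\le D$ has at most $(D+1)^k$ nonzero coefficients of degree at most $k$, each of magnitude $2^{-j}$. Therefore
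$$\sum_{|U|\le k}|\hat g(U)|\le(D+1)^k\,\mathbb E|g|\le(D+1)^k\|g\|_2 .$$

Let $\xi_0$ be the largest error among the at most $(d+1)^k$ empirical coefficients. The subgaussian maximal inequality gives $\mathbb E\xi_0\le\sqrt{2\ln(2(d+1)^k)/b}\le\gamma(D+1)^{-k}$. Take $\xi=\gamma+(D+1)^k\xi_0$. ∎

### 3.3 Provable guarantees for LookaheadLearner

> **LookaheadLearner**$(S^\circ,x^\star)$
>
> Divide the pool $S^\circ$ into parts $S_0,\dots,S_{R-1}$, each of size $2b\cdot2^{(R-1)D}$.
>
> Draw a uniform $J\in\{0,\dots,R-1\}$ and independent noise strings $z^0,\dots,z^{R-1}$. Let $\ell$ be the root.
>
> For $j=0,\dots,J$:
>
> 1. *Score.* Label the first $b$ points of $S_j$ that reach $\ell$, and use them as the batch. If there are fewer than $b$, output $+1$ and halt.
> 2. *Split, if $j<J$.* Among path sums of trees of depth at most $D$ on the free variables, find one with the highest score. Run its tree on $x^\star z^j$. Extend $\ell$ by fixing each queried variable to its value in $x^\star$.
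> 3. *Predict, if $j=J$.* Among $\pm1$-valued trees $h$ of depth at most $D$ on the free variables, find one with the highest score. Output $h(x^\star z^j)$.

Ties are broken by a fixed rule. Scores are additive over nodes or leaves, so dynamic programming over subcubes, as in [MR02], performs each maximization in time $d^{O(D+k)}\mathrm{poly}(b)$.

*Proof of Theorem 2.* The algorithm uses at most $q=Rb$ labels, which gives the stated bounds on $q$ and $n$. The tree chosen in each round depends on $x^\star$ only through $\ell$. Hence, with the pool and coins fixed, the algorithm evaluates one tree of depth at most $RD$.

We first analyze the algorithm with each $S_j$ extended to an infinite sequence, so that batches are always full. Performing the split step in all $R$ rounds, at all leaves, defines partial trees $P_0,\dots,P_R$. The tree $P_j$ is independent of $S_j$ and $z^j$. Let $\ell_j$ be the leaf of $P_j$ reached by a uniform $x^\star$. Define
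$$\mathrm{Gain}(\ell)=\max_L\langle f_\ell,N_\rho L\rangle,\qquad\mathrm{Fit}(\ell)=\max_h\langle f_\ell,N_\rho h\rangle,$$
with $L$ and $h$ ranging as in the algorithm.

Suppose $L$ is chosen at a leaf $\ell$ of $P_j$. Then $x\mapsto L(xz^j)$ is a path sum of the subtree attached at $\ell$. By Lemma 5, the influence of $f_\ell$ captured by that subtree is at least $\langle f_\ell,N_\rho L\rangle$ on average over $z^j$. By Lemma 8, this is at least $\mathrm{Gain}(\ell)-4\gamma\sqrt D$ on average over the batch. Summing over leaves with weights $2^{-|\ell|}$,
$$\mathbb E\big[\mathrm{Inf}_{P_{j+1}}(f)-\mathrm{Inf}_{P_j}(f)\big]\ge\mathbb E\,\mathrm{Gain}(\ell_j)-\varepsilon/4 .$$

Lemma 5 bounds $\mathrm{Inf}_{P_R}(f)$ by $\sqrt{RD}$, and by $\sqrt{\log s}$ if $\mathrm{opt}_s=0$. For the respective choices of $R$, these bounds are at most $R\varepsilon K$. Averaging over $j$ gives
$$\mathbb E\,\mathrm{Gain}(\ell_J)\le\varepsilon K+\varepsilon/4 .$$

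Let $h^\star$ be the best size-$s$ tree truncated at depth $D$. Its error is at most $\mathrm{opt}_s+s2^{-D}\le\mathrm{opt}_s+\varepsilon/8$. Applying Lemma 7 to $f_\ell$ and $h^\star_\ell$ at each leaf of $P_J$,
$$\langle f,h^\star\rangle\le\mathbb E\,\mathrm{Fit}(\ell_J)+\tfrac1K\,\mathbb E\,\mathrm{Gain}(\ell_J)\le\mathbb E\,\mathrm{Fit}(\ell_J)+5\varepsilon/4 .$$
By Lemma 8, the expected correlation of the output with $f(x^\star)$ is at least $\mathbb E\,\mathrm{Fit}(\ell_J)-4\gamma\ge\langle f,h^\star\rangle-3\varepsilon/2$. Its error is therefore at most $\mathrm{opt}_s+7\varepsilon/8$.

Finally, $|\ell_j|\le(R-1)D$ for $j<R$, so at least $2b$ points of the finite part $S_j$ reach $\ell_j$ in expectation. By a Chernoff bound, the finite and infinite versions differ on $x^\star$ with probability at most $Re^{-b/4}$. This is at most $\varepsilon/8$, since $b\ge512D/\varepsilon^2\ge256R$. ∎

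## 4 Proofs of Theorems 1, 3, and 4

In this section we identify a point $x$ with its set of $+1$ coordinates, and write $w_A(x)=\frac12\sum_{i\in A}x_i=|A\cap x|-|A|/2$.

### 4.1 Monotone functions that imitate independent noise

A sequence of points is *spread on $M\subseteq[d]$* if $|M\cap(x^j\setminus x^i)|\ge|M|/8$ for all $i\ne j$. By Hoeffding's inequality, $n$ uniform points fail to be spread with probability at most $n^2e^{-|M|/32}$.

For $\pi:\{\pm1\}^d\to[0,1]$, *$\pi$-noise* labels each example $x$ independently, choosing $+1$ with probability $\pi(x)$.

**Definition 2 (Imitation).** A random function $f$ *$(r,\delta)$-imitates $\pi$ on $M$* if, for every sequence of at most $r$ points spread on $M$, every labeling is at least $1-\delta$ times as likely under $f$ as under $\pi$-noise.

A pointwise bound of this kind handles adaptivity, as in Patarin's technique [Pat08].

**Lemma 9 (Imitation defeats learners).** *Suppose $f$ $(q+1,\delta')$-imitates $\pi$ on $M$, and $(n+1)^2e^{-|M|/32}\le\delta$. Then the view of any $(n,q)$-learner, together with the label of $x^\star$, is within total variation distance $\delta+\delta'$ of its distribution under $\pi$-noise. In particular, the learner's error, averaged over $f$, is at least $\mathbb E\min(\pi,1-\pi)-\delta-\delta'$.*

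*Proof.* Except with probability $\delta$, the pool and $x^\star$ are spread. Fix them and the coins, and assume no request is repeated. The answers determine which points are requested. So the probability of a transcript is the probability of one labeling of at most $q+1$ fixed points. Each transcript is thus at least $1-\delta'$ times as likely under $f$ as under $\pi$-noise. Under $\pi$-noise, given $x^\star$, its label is independent of the view. ∎

A *term* is a pair $(U,g)$, where $U\subseteq[d]$ and the *gate* $g$ is a non-decreasing Boolean function. The term is *live* on $x$ if $U\subseteq x$. It *fires* on $x$ if, in addition, $g$ accepts $x$.

Given a finite measure $\mu$ on terms, sample an independent Poisson number of copies of each term, with mean equal to its mass. Let $f_\mu(x)=+1$ if some copy fires on $x$, and $-1$ otherwise. This function is non-decreasing. We have $\Pr[f_\mu(x)=+1]=1-e^{-\Lambda(x)}$, where the *rate* $\Lambda(x)$ is the mass of the terms that fire on $x$.

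**Lemma 10 (Small overlaps give near-independence).** *Fix points $x^1,\dots,x^r$ and labels $y_1,\dots,y_r$. Suppose at most a $\kappa_{ji}$ fraction of the mass firing on $x^j$ is live on $x^i$, and let $\kappa=\sum_{i\ne j}\kappa_{ji}$. There is an event $\mathcal E$ on which $f_\mu(x^j)=y_j$ for all $j$, with*
$$\Pr[\mathcal E]\ge(1-\kappa)\prod_j\Pr[f_\mu(x^j)=y_j].$$
*If $y_j=-1$, then conditioned on $\mathcal E$, the number of copies live on $x^j$ is Poisson with at most its unconditional mean.*

*Proof.* Assume $\kappa<1$, and let $\kappa_j=\sum_{i\ne j}\kappa_{ji}$. Call a term *private* to $x^j$ if it fires on $x^j$ and is live on no other $x^i$. Let $\mathcal E$ be the event that no copy fires on a negative point and every positive point has a private copy.

The first requirement has probability at least $\prod_{j:y_j=-1}e^{-\Lambda(x^j)}$. The requirement at a positive point $x^j$ has probability at least
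$$1-e^{-(1-\kappa_j)\Lambda(x^j)}\ge(1-\kappa_j)\big(1-e^{-\Lambda(x^j)}\big),$$
by concavity. These requirements concern disjoint sets of terms, so they are independent. Among terms live on a negative point, conditioning on $\mathcal E$ only forces some counts to be zero. ∎

**The construction.** For $A\subseteq[d]$, $\theta\in(0,1]$, and a finite measure $\nu$ on gates, let $\mathrm{Tal}(A,\theta,\nu)$ be the distribution of $f_\mu$ for
$$\mu(U,g)=(1+\theta)^{-|A|/2}\,\theta^{|U|}\,\nu(g),\qquad U\subseteq A .$$
Let $\phi(x)$ be the mass of the gates accepting $x$. The binomial theorem gives
$$\Lambda(x)=(1+\theta)^{w_A(x)}\phi(x),\qquad\kappa_{ji}=(1+\theta)^{-|A\cap(x^j\setminus x^i)|}.\tag{1}$$
Every non-decreasing $\phi\ge0$ arises from the gates $\mathbf 1[\phi\ge u]$, with Lebesgue measure on $0<u\le\max\phi$. We write $\mathrm{Tal}(A,\theta,\phi)$ for this choice.

Suppose the points are spread on $M$ and $A$ is a uniform subset of $M$ of a given size, possibly $M$ itself. Hoeffding's comparison with sampling with replacement [Hoe63, Theorem 4] gives
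$$\mathbb E_A\,\kappa_{ji}\le\Big(1-\frac{\theta}{8(1+\theta)}\Big)^{|A|}\le e^{-\theta|A|/16}.\tag{2}$$

**Common parameters.** Each proof below chooses $\delta$ and $m$, and then sets
$$a=\lfloor\tfrac12\log s\rfloor,\qquad r=q+1,\qquad\lambda=\ln(r^2/\delta),\qquad\theta=16\lambda/a .$$
Let $M=[m]$, let $A$ be a uniform $a$-subset of $M$, and put
$$G(x)=(1+\theta)^{w_M(x)},\qquad H(x)=(1+\theta)^{w_A(x)} .$$
By (2), any family $\mathrm{Tal}(A,\theta,\cdot)$ has $\mathbb E_A\kappa\le r^2e^{-\lambda}=\delta$ on at most $r$ spread points.

Since $q\ge2$, taking $c$ small forces $a$ to be large. In each case it also ensures $\theta\le1$, $a\le m\le d$, and $(n+1)^2e^{-m/32}\le\delta$.

### 4.2 Hiding a junta

*Proof of Theorem 3(a).* Let $\delta=\alpha^2/100$ and $m=\lfloor\delta^2/\theta^2\rfloor=\Theta_\alpha((\log s/\log q)^2)$. Draw
$$f\sim\mathrm{Tal}(A,\theta,\phi_A),\qquad\phi_A(x)=\ln2\cdot(1+\theta)^{w_{M\setminus A}(x)} .$$
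By (1), the rate is $G\ln2$, whatever $A$ is. Lemma 10, averaged over $A$, shows that $f$ $(r,\delta)$-imitates $\pi=1-2^{-G}$ on $M$.

The map $u\mapsto1-2^{-e^u}$ is 1-Lipschitz and equals $\frac12$ at $0$. Hence
$$\mathbb E|\pi-\tfrac12|\le\mathbb E|\ln G|\le\theta\sqrt m/2\le\delta/2 .\tag{3}$$
By Lemma 9, the learner's average error is at least $\frac12-3\delta$.

Next we show that $f$ is close to a small tree. Let $x$ be uniform, and obtain $x'$ by resampling the coordinates outside $A$. The same terms are live on both points, and the gates are thresholds of one function. So the two sets of firing terms are nested, and $f(x)\ne f(x')$ with probability exactly $|\pi(x)-\pi(x')|$. Once the resampled bits are fixed, $f(x')$ is a function of $x_A$, computed by a tree of size $2^a\le s$. Therefore
$$\mathbb E\,\mathrm{opt}_s\le2\,\mathbb E|\pi-\tfrac12|\le2\delta .\tag{4}$$

By Markov's inequality, $\mathrm{opt}_s>\alpha$ with probability at most $2\delta/\alpha$. Some target with $\mathrm{opt}_s\le\alpha$ therefore gives error at least $\frac12-3\delta-2\delta/\alpha\ge\frac12-\alpha$. ∎

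*Proof of Theorem 1.* The lower bound is Theorem 3(a) with $\frac12-2\alpha>\varepsilon$.

For the upper bound, let $C=C(\varepsilon)$ be large. If $\log q\ge C(\log\log s)^2$, apply Theorem 2 with $K=\log q/(C(\log\log s)^2)$. It uses at most $q$ labels, and $\log n\le1+\log q+D^2/(\varepsilon K)^2$. This suffices because $\log q\le(\log s/\log q)^2$. For smaller $q$, the bound $\log n=O((\log s)^2)$ of [BGLT20a] suffices. ∎

### 4.3 The dependence on $\varepsilon$

To hide the junta among more variables, we make it a rare event and surround it with noise that cancels its effect on the rate.

*Proof of Theorem 3(b).* Set
$$\eta=8\varepsilon\le\tfrac1{32},\qquad\delta=\frac{\eta}{100},\qquad\zeta=32\eta\theta,\qquad m=\Big\lfloor\frac1{4\zeta^2\ln(2/\delta)}\Big\rfloor .$$
Then $m=\Theta\big(a^2/(\varepsilon^2\lambda^2\log(1/\varepsilon))\big)$. For small $c$ we have $\theta^2a\le1/(1000\lambda)$. Since $\eta\ln(200/\eta)\le0.274$,
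$$\zeta m\ge\frac1{71\theta}\ge14\,\theta a .\tag{5}$$
Let $F(x)=(1+\zeta)^{w_M(x)}$ and $W=\{x:\frac12\le F(x)\le\frac32\}$. Outside $W$ we have $|w_M|>0.4/\zeta$, so Hoeffding's inequality gives $\Pr[x\notin W]\le\delta$.

*The target.* Define
$$\phi=\mathbf 1[F\ge\tfrac12]\cdot\Big(\frac F4-\frac{\eta\min(H,2)}F\Big).$$
Where $F\ge\frac12$, the first summand is at least $\frac18$ and the subtracted one is at most $4\eta\le\frac18$. Raising a coordinate of $M$ there increases the first by at least $\zeta/8=4\eta\theta$, and the subtracted one by at most $4\eta\theta$. So $\phi$ is non-negative and non-decreasing.

Given $A$, independently draw $h\sim\mathrm{Tal}(A,\theta,\eta)$, where $\eta$ denotes the constant function, and $g\sim\mathrm{Tal}(M,\zeta,\phi)$. Let $f$ equal $-1$ where $F<\frac12$, equal $+1$ where $F>\frac32$, and equal $\max(h,g)$ on $W$. Then $f$ is non-decreasing. Let $\pi$ equal $0$, $1$, and $1-e^{-F^2/4}$ on these three regions respectively.

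*Imitation.* The function $\max(h,g)$ is $f_\mu$ for the sum of the two measures. By (1), its rate at $x\in W$ is exactly $F^2/4$, provided $H(x)\le2$.

For fixed $x\in W$ we have $w_M(x)\le1/\zeta$, so (5) gives $\mathbb E_Aw_A(x)\le1/(14\theta)$. Thus $H(x)>2$ requires $w_A(x)$ to exceed its mean by $1/(2\theta)$. By Hoeffding's inequality without replacement, this has probability at most $e^{-1/(2\theta^2a)}\le e^{-\lambda}$.

By (2) and (5), each of the two families contributes at most $\delta$ to $\mathbb E_A\kappa$. Lemma 10, applied to the points in $W$, shows that $f$ $(r,3\delta)$-imitates $\pi$. On $W$ we have $\pi\le1-e^{-9/16}<\frac12$. So by Lemma 9 the learner's average error is at least $e_0-4\delta$, where $e_0=\mathbb E[\pi\mathbf 1_W]$.

*A better tree.* The function $h$ depends only on $x_A$, so it has a size-$s$ tree. On $W$ it can err only where $g=+1$. For fixed $A$ and $x\in W$,
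$$\pi(x)-\Pr[g(x)=+1]=e^{-F^2/4}\big(e^{\eta\min(H,2)}-1\big)\ge\frac\eta2\,\mathbf 1[H\ge1].$$
Since $\Pr[H\ge1]\ge\frac12$, we get $\mathbb E\,\mathrm{opt}_s\le\delta+e_0-\frac\eta2(\frac12-\delta)$. The learner's error therefore exceeds $\mathrm{opt}_s$ by at least $\eta/4-6\delta>\varepsilon$ on average. ∎

### 4.4 Targets that are exactly decision trees

The gates in Section 4.2 read every decoy. We now let each gate read only a small random set of decoys, a two-level design related to that of [CWX17]. We also cap the number of gates that must be evaluated.

*Proof of Theorem 3(c).* Let $\delta=\alpha/10$. For small $c$ we have $1\le\lambda\le a^{1/5}$, and all inequalities below hold because $a$ is large. Set
$$\tau=\frac a{100\lambda},\qquad\beta=\frac2{\sqrt a},\qquad p=\frac\theta\beta,\qquad m=\Big\lfloor\frac\tau p\Big\rfloor=\Big\lfloor\frac{a^{3/2}}{800\lambda^2}\Big\rfloor .$$
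Then $p\le1$, $m\ge3a\ln(4\lambda)$, and $\theta\sqrt m\le\delta$.

*The target.* Let $B$ contain each element of $M\setminus A$ independently with probability $p$, and put
$$Z_B(x)=(1+\beta)^{|B\cap x|}(1+\theta)^{-(m-a)/2}.$$
Since $p\beta=\theta$, its mean is $Y(x):=\mathbb E_BZ_B(x)=G(x)/H(x)$.

Let $\nu$ give the gate $\mathbf 1[Z_B\ge u]$ weight $\ln2\cdot\Pr[B]\,du$, for $0<u\le18\lambda$. Draw $f_0\sim\mathrm{Tal}(A,\theta,\nu)$. Let $f(x)=+1$ if more than $50\lambda$ copies are live on $x$, and $f(x)=f_0(x)$ otherwise. Then $f$ is non-decreasing.

The expected number of copies with $|B|>2\tau$ is at most $(1+\theta)^{a/2}\cdot13\lambda\cdot e^{-\tau/3}\le\delta$. Suppose there are none. Then a tree can compute $f$ by reading $A$ and, if at most $50\lambda$ copies are live, reading their sets $B$. Its depth is at most $a+100\lambda\tau=2a\le\log s$. Hence $\mathrm{opt}_s=0$ with probability at least $1-\delta$.

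*The effect of truncating $u$.* The rate of $f_0$ is $\Lambda=H\ln2\cdot\mathbb E_B\min(Z_B,18\lambda)$. We claim that, for every $x$,
$$\mathbb E_B\min(Z_B,18\lambda)\ge(1-e^{-\lambda})\min(Y,6\lambda).\tag{6}$$

Let $m_x=|x\cap(M\setminus A)|$ and $X=|B\cap x|$. Reweight the distribution of $B$ by $Z_B/Y$. Under the new distribution, $X$ is binomial with success probability at most $p(1+\beta)$. Its mean is at most $m_xp+\sqrt a/4$, and its variance is at most $2\tau$.

Concavity gives $\ln(1+p\beta)\ge p\ln(1+\beta)$, so $\ln(Z_B/Y)\le(X-m_xp)\ln(1+\beta)$. Thus $Z_B>eY$ requires $X>m_xp+\sqrt a/2$. By Bernstein's inequality, the reweighted probability of this is at most
$$\exp\Big(-\frac{a/16}{4\tau+\sqrt a/6}\Big)\le e^{-\lambda}.$$
Equivalently, $\mathbb E_B\big[Z_B\mathbf 1[Z_B\le eY]\big]\ge(1-e^{-\lambda})Y$. When $Z_B\le eY$ we have $\min(Z_B,18\lambda)\ge Z_B\min(1,6\lambda/Y)$, and (6) follows.

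*Single labels.* Call $A$ *typical for $x$* if $|w_A(x)-\frac amw_M(x)|\le1/(4\theta)$. For each $x$, this fails with probability at most $2e^{-1/(8\theta^2a)}\le e^{-\lambda}$. When it holds, $e^{-1/4}\le H/G^{a/m}\le e^{1/4}$, and there are two cases:

- If $G\le4\lambda$, then $H\le2$ and $Y\le6\lambda$.
- If $G>4\lambda$, then $6\lambda H\ge4\lambda$.

In both cases (6) gives
$$(1-e^{-\lambda})\min(G,4\lambda)\le\Lambda/\ln2\le G .$$
Define $\pi=1-2^{-G}$ where $G\le4\lambda$, and $\pi=1$ elsewhere. For typical $A$, each value of $f_0(x)$ is then at least $1-2e^{-\lambda}$ times as likely as under $\pi$-noise.

*Imitation.* Fix at most $r$ spread points and a labeling that has positive probability under $\pi$-noise. All its negative points have $G\le4\lambda$. Suppose $A$ is typical for all the points, and condition on the event $\mathcal E$ of Lemma 10.

At each negative point, the number of live copies is Poisson with mean at most $18\lambda H\ln2\le25\lambda$. It exceeds $50\lambda$ with probability at most $e^{-\lambda}$. So, given such an $A$, the labeling is at least $1-\kappa-3re^{-\lambda}$ times as likely under $f$ as under $\pi$-noise. Averaging over $A$ shows that $f$ $(r,5\delta)$-imitates $\pi$.

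We still have $|\pi-\frac12|\le|\ln G|$, so (3) holds. By Lemma 9, the learner's average error is at least $\frac12-7\delta$. Some target with $\mathrm{opt}_s=0$ therefore gives error at least $\frac12-8\delta\ge\frac12-\alpha$. ∎

### 4.5 Estimating learnability

*Proof of Theorem 4(a).* LookaheadLearner always evaluates a tree of size at most $t$, so its error lies in $[\mathrm{opt}_t,\mathrm{opt}_s+\varepsilon]$. Run it $O(\log(1/\delta)/\varepsilon^2)$ times, each time with fresh coins, a fresh pool, and a fresh labeled test point. Output the fraction of mistakes. ∎

*Proof of Theorem 4(b).* Keep the parameters of Section 4.2. Add a block $M'$, disjoint from $M$, of $m'=\lceil C(\log t)^2\rceil\ge m$ variables. Here $C=C(\alpha)$ is large, and $c$ is chosen afterwards. Let $\theta'=\delta/\sqrt{m'}$ and $G'=(1+\theta')^{w_{M'}}$. Draw
$$f_{\rm yes}\sim\mathrm{Tal}(A,\theta,\phi_AG'),\qquad f_{\rm no}\sim\mathrm{Tal}(M',\theta',G\ln2).$$

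Both have rate $GG'\ln2$. Let $\pi=1-2^{-GG'}$. As in (3), $\mathbb E|\pi-\frac12|\le\delta$. The function $f_{\rm yes}$ $(r,\delta)$-imitates $\pi$ on $M$. The function $f_{\rm no}$ $(t^2,\delta)$-imitates $\pi$ on $M'$, because $t^4e^{-\theta'm'/16}\le\delta$. By Lemma 9, the algorithm's views in the two cases are within total variation distance $4\delta$.

The argument for (4) shows that $\mathrm{opt}_s(f_{\rm yes})\le\alpha$, except with probability $2\delta/\alpha$.

To see that $f_{\rm no}$ is far from small trees, draw $t^2$ uniform points. They are spread on $M'$ except with probability $\delta$. There are at most $(16m')^t$ size-$t$ trees over $M\cup M'$, and each has error at least $\frac12-\delta$ under $\pi$-noise. By Hoeffding's inequality, all of them have empirical error at least $\frac12-2\delta$, except with probability $(16m')^te^{-2\delta^2t^2}\le\delta$. By imitation, the same holds for the labels of $f_{\rm no}$, except with probability $3\delta$.

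The best size-$t$ tree for $f_{\rm no}$ can be taken over $M\cup M'$ and is independent of the sample. Its empirical error exceeds $\mathrm{opt}_t+\delta$ with probability at most $\delta$. Hence $\mathrm{opt}_t(f_{\rm no})\ge\frac12-3\delta\ge\frac12-\alpha$, except with probability $4\delta$.

A correct distinguisher would have advantage at least $\frac13-2\delta/\alpha-4\delta>4\delta$, a contradiction. ∎

## 5 Conclusion

We have determined, up to $\mathrm{poly}(\log\log s)$ factors in the exponent, how much unlabeled data is needed to compete locally with size-$s$ decision trees on monotone targets. With polylogarithmically many labels, the quasi-polynomial pool used by top-down heuristics is essentially optimal among all algorithms. With more labels, noisy lookahead attains the optimal tradeoff. Several questions remain.

- In the realizable setting, our bounds on $\log n$ are roughly $(\log s)^{3/2}/(\log q)^2$ and $(\log s)^{3/2}/\log q$. What is the truth when $\log q$ is a power of $\log s$?
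- Our lower bound on the dependence on $\varepsilon$ requires $\log(q/\varepsilon)\le c(\log s)^{1/3}$. Does it persist for larger label budgets?
- LookaheadLearner optimizes over all shallow trees. Can a single-variable splitting criterion achieve the same tradeoff in time polynomial in the pool size and the dimension?
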